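# The Approximation Threshold of Joint Device Selection and Beamforming in Over-the-Air Second-Order Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In over-the-air second-order federated learning, the server chooses a set of devices and a receive beamformer in every round so as to minimize an error bound. This mixed-integer problem has been handled by Gibbs sampling, with no guarantee on the result. Even for a fixed set of devices, semidefinite relaxation can lose a factor that grows with their number. We show that the joint problem nevertheless has a constant-factor approximation, and we characterize the best possible constant. For equal dataset sizes, there is a number $\alpha$ with $2.784<\alpha<2.829$ such that every factor above $\alpha$ is attained in deterministic polynomial time and every factor below $\alpha$ is NP-hard. The guarantee holds for all channels, all noise levels, and any numbers of devices and antennas. For arbitrary dataset sizes, the same algorithm attains every factor above $4$, and $\alpha$ remains the exact threshold for the aggregation noise alone. The proof also gives the approximation threshold of the operator norm from $\ell_2$ to weak $L^r$ for every $0<r<2$.

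## I. Introduction

Federated learning (FL) trains a shared model on data that stay on edge devices [2]. In a wireless network, its main cost is the repeated collection of local updates. Over-the-air computation lowers this cost by letting the channel add the updates [3], [4]. The signals must arrive aligned, so the weakest participant determines the noise in the sum. The server can steer its antenna array toward that device, or exclude the device and lose its data. These two decisions have to be made together.

Many methods have been proposed for this joint design. In [4], difference-of-convex programming is used to maximize the number of devices under a distortion constraint. In [5], a convergence bound is minimized by Gibbs sampling. Greedy and alternating methods are developed in [6], and a Riemannian homotopy method in [7]. Yang et al. [1] aggregate local Newton directions over the air, building on [8]. They derive a design problem $\mathscr P$ and apply Gibbs sampling to it, with a difference-of-convex inner solver. To our knowledge, none of these methods has a proven approximation ratio.

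The guarantees available for related problems deteriorate as the network grows. With the devices fixed, the design reduces to multicast beamforming. That problem is NP-hard [9], and its semidefinite relaxation has a worst-case power gap linear in the number $m$ of devices [10]. In [11], a prescribed number of users is admitted, and the ratios obtained also grow polynomially in $m$. Constant factors are known for the matrix norm $\ell_2\to\ell_1$ [12], and tight thresholds are known for it and for other power means of linear forms [13], [15], [16]. These results rely on concavity in the squared magnitudes, which fails for a selection threshold. For equal dataset sizes they give a factor $O(\log m)$ for $\mathscr P$, by comparing $\ell_1$ with weak $\ell_1$.

This paper asks whether the freedom to select devices makes $\mathscr P$ easier to approximate than its beamforming subproblem suggests. Two features of the objective in [1] point to this possibility. First, the averaging of local Newton directions leaves a floor in the error bound even when every device participates. Losing a constant share of the devices therefore costs only a constant factor. Second, the selected signals add coherently. A relaxation that spreads its power thinly over many devices is therefore still useful, because the server can select more of them. We show that these features lead to a sharp constant threshold.

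### A. Contributions

1) We give an algorithm that approximates $\mathscr P$ within $\alpha+\varepsilon$ for equal dataset sizes, and within $4+\varepsilon$ for arbitrary sizes. It has a randomized version and a deterministic version.

2) We prove that every factor below $\alpha$ is NP-hard. The reduction uses the subspace construction of [13], [14]. Its new ingredient is a population of channels with several sparsity levels.

3) We characterize $\alpha$ by a scalar inequality and prove that $\pi^{3/2}/2\le\alpha\le2\sqrt2$. These bounds differ by less than $1.6\%$.

4) We extend the threshold to all weak $L^r$ norms with $0<r<2$, and show that it diverges as $r\to2$.

### B. Organization and Notations

Section II states the problem and the algorithm. Section III analyzes the approximation ratio, and Section IV gives the matching hardness result. Section V concludes, and the proofs are in the appendices.

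Bold letters denote vectors and matrices. The symbols $(\cdot)^{\mathsf H}$, $\|\cdot\|$ and $\|\cdot\|_\infty$ denote the conjugate transpose, the Euclidean norm and the maximum norm. We write $\mathcal{CN}(\mathbf 0,\mathbf X)$ for the circularly symmetric Gaussian law with covariance $\mathbf X$. All inputs have rational real and imaginary parts.

## II. System Model and Algorithm

### A. Federated Learning System

We consider one round of the system in [1]. A server with $k$ antennas serves $m$ single-antenna devices. Device $i$ holds a dataset $\mathcal D_i$ and computes a local Newton direction $\mathbf d_i$. Let $n=\sum_i|\mathcal D_i|$ and $\omega_i=|\mathcal D_i|/n$.

The *effective channel* $\mathbf h_i\in\mathbb C^k\setminus\{\mathbf 0\}$ is the physical channel divided by $|\mathcal D_i|\,\|\mathbf d_i\|$. For a nonempty set $\mathcal S$ of devices and a beamformer $\mathbf a\ne\mathbf 0$, define

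$$
q(\mathcal S)=\sum_{i\in\mathcal S}\omega_i,\qquad
g(\mathcal S,\mathbf a)=\min_{i\in\mathcal S}\frac{|\mathbf a^{\mathsf H}\mathbf h_i|}{\|\mathbf a\|},\qquad
\kappa(\mathcal S)=\frac1{m\min_{i\in\mathcal S}\omega_i}.
$$

Thus $q$ is the selected share of the data and $g$ is the weakest selected gain. We set $q(\emptyset)=0$. Under the uniform-forcing design [17], the noise in the aggregated direction has standard deviation proportional to $1/(qg)$.

### B. Problem Formulation

In this notation, the design problem of [1, Sec. IV-A] is

$$
\mathscr P:\quad\min_{\mathcal S,\mathbf a}\ J(\mathcal S,\mathbf a)
=\frac{c_1}{q(\mathcal S)\,g(\mathcal S,\mathbf a)}
+c_2\sqrt{1+24\,\kappa(\mathcal S)\,\bigl(1-q(\mathcal S)\bigr)^2}. \tag{1}
$$

The coefficients $c_1>0$ and $c_2\ge0$ collect the quantities that do not depend on $(\mathcal S,\mathbf a)$. We treat them as arbitrary inputs, so our results do not rely on the convergence analysis that produced them.

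We call the two summands the *noise term* and the *selection term*, and we write $J^*$ for the minimum. The constant $1$ under the square root is the floor mentioned above. It is absent from the first-order objective of [5], [6]. For equal dataset sizes, $\kappa\equiv1$.

### C. Relax-and-Threshold Algorithm

A *pool* is a set of the form $\mathcal U=\{i:\omega_i\ge\omega_j\}$ for some device $j$. For a pool $\mathcal U$ and a target gain $\tau>0$, consider

$$
\mathscr R(\mathcal U,\tau):\quad
\max_{\mathbf X\succeq\mathbf 0,\ \operatorname{Tr}\mathbf X\le1}\ \sum_{i\in\mathcal U}\omega_ip_i,
\qquad p_i=\min\Bigl\{1,\frac{\mathbf h_i^{\mathsf H}\mathbf X\mathbf h_i}{\tau^2}\Bigr\}. \tag{2}
$$

This is a semidefinite program. As in [11], it lifts the beamformer and relaxes the selection variables to $[0,1]$.

For a fixed beamformer $\mathbf z$, the best selection is easy to find; a sorting step of this kind appears in [6]. Any set $\mathcal S$ can be enlarged to

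$$
\Bigl\{i:\ \omega_i\ge\min_{j\in\mathcal S}\omega_j,\quad |\mathbf z^{\mathsf H}\mathbf h_i|\ge\min_{j\in\mathcal S}|\mathbf z^{\mathsf H}\mathbf h_j|\Bigr\}. \tag{3}
$$

This preserves $g$ and $\kappa$ and does not decrease $q$. It therefore suffices to examine the at most $m^2$ sets of the form (3).

Let $h_{\min}$ and $h_{\max}$ be the smallest and largest of the norms $\|\mathbf h_i\|$. Throughout, $0<\varepsilon\le0.01$.

> **Algorithm 1: Relax and Threshold**
>
> For each pool $\mathcal U$ and each $\tau=h_{\max}(1+\varepsilon)^{-j}$, $j=0,1,\dots$, with $\tau\ge h_{\min}/(2\sqrt{mk})$:
>
> 1. Compute a feasible $\mathbf X=\mathbf F\mathbf F^{\mathsf H}$ whose value is within $\varepsilon/n$ of the optimum of $\mathscr R(\mathcal U,\tau)$.
> 2. Generate candidates $\mathbf z=\mathbf F\mathbf w$. The randomized version draws $N$ independent vectors $\mathbf w\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. The deterministic version uses the list in Lemma 2 below.
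> 3. For each nonzero candidate, find the best set of the form (3).
>
> Return the best pair found.

Step 1 maximizes an explicit concave Lipschitz function over a bounded convex set, so it takes polynomial time. Each pool requires $O(\varepsilon^{-1}\log(2mk\,h_{\max}/h_{\min}))$ programs. For equal dataset sizes there is only one pool.

## III. Theoretical Approximation Analysis

The rounding step need not reproduce either the target gain or the data share of the relaxation. It only needs to preserve their product up to a constant. We first identify that constant and then control the selection term.

### A. Preliminaries

A *profile* is a finite nonempty family of pairs $(\omega_j,p_j)$ with $\omega_j>0$ and $0<p_j\le1$. For a profile, define

$$
V=\sum_j\omega_jp_j,\qquad Q(\lambda)=\sum_j\omega_je^{-\lambda/p_j},\qquad M=\max_{\lambda>0}\sqrt\lambda\,Q(\lambda).
$$

Here $V$ is the value credited by the relaxation. The quantity $Q(\lambda)$ is the expected weight of the devices whose power exceeds $\lambda$, when device $j$ has a $\mathcal{CN}(0,p_j)$ gain. Our constant is

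$$
\alpha=\sup_{\text{profiles}}\frac VM. \tag{4}
$$

**Lemma 1.** We have $\pi^{3/2}/2\le\alpha\le2\sqrt2$. Moreover, every $\lambda$ attaining $M$ satisfies $Q(\lambda)\ge V/2$.

The proof is in Appendix A. Call a random vector $\mathbf z$ *admissible* for $\mathbf X$ if $\mathbb E\|\mathbf z\|^2\le1$ and

$$
\mathbb P\bigl(|\mathbf z^{\mathsf H}\mathbf h|^2\ge u\,\mathbf h^{\mathsf H}\mathbf X\mathbf h\bigr)\ge e^{-u}-\varepsilon^2
\quad\text{for all }\mathbf h\in\mathbb C^k,\ u>0. \tag{5}
$$

If $\operatorname{Tr}\mathbf X\le1$, then $\mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf X)$ is admissible. The standard technique of bounded independence (cf. [19]) gives a finite substitute, as shown in Appendix B.

**Lemma 2.** For fixed $\varepsilon$, one can construct in time polynomial in $k$ a list of vectors in $\mathbb C^k$ with the following property. If $\mathbf w$ is uniform on the list and $\operatorname{Tr}(\mathbf F\mathbf F^{\mathsf H})\le1$, then $\mathbf F\mathbf w$ is admissible for $\mathbf F\mathbf F^{\mathsf H}$.

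### B. Approximation Analysis

Neither $\|\mathbf z\|$ nor the selected share need be concentrated, and the noise term may have infinite expectation. The next lemma avoids this difficulty by weighting each outcome by its selected share.

**Lemma 3.** Let $\mathbb E\|\mathbf z\|^2\le1$, let $y>0$, and let $\mathcal T$ be a set of devices. Put $\mathcal S(\mathbf z)=\{i\in\mathcal T:|\mathbf z^{\mathsf H}\mathbf h_i|\ge y\}$. Suppose that $\mathbb E\,q(\mathcal S(\mathbf z))\ge\bar q>0$, and set

$$
B=\frac{c_1}{y\bar q}+c_2\sqrt{1+\kappa(\mathcal T)\min\Bigl\{24,\ \frac6{\bar q}-6\Bigr\}}.
$$

Then, with probability at least $\varepsilon\bar q/\bigl((1+\varepsilon)q(\mathcal T)\bigr)$, the set $\mathcal S(\mathbf z)$ is nonempty and $J(\mathcal S(\mathbf z),\mathbf z)\le(1+\varepsilon)B$.

Applying Lemma 3 at two different thresholds gives the rounding guarantees.

**Lemma 4.** Let $\mathbf X$ be feasible for $\mathscr R(\mathcal U,\tau)$ with value $V>0$, and let $\mathbf z$ be admissible for $\mathbf X$.

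(a) With probability at least $\varepsilon^2$, some set $\mathcal S$ satisfies

$$
\frac{J(\mathcal S,\mathbf z)}{1+\varepsilon}\le\frac{\alpha c_1}{(1-\varepsilon)\tau V}
+c_2\sqrt{1+\kappa(\mathcal U)\min\Bigl\{24,\ \frac{12}{(1-\varepsilon)V}-6\Bigr\}}.
$$

(b) If $V\ge1/2$, put $\bar q=0.91V-0.045-\varepsilon^2$. With probability at least $\varepsilon^2$, some set $\mathcal S$ satisfies

$$
\frac{J(\mathcal S,\mathbf z)}{1+\varepsilon}\le\frac{\sqrt7\,c_1}{\tau\bar q}
+c_2\sqrt{1+\kappa(\mathcal U)\Bigl(\frac6{\bar q}-6\Bigr)}.
$$

Both lemmas are proved in Appendix C. They lead to the first main result.

**Theorem 1.** There is an absolute constant $C$ such that Algorithm 1 returns a pair with

$$
J(\mathcal S,\mathbf a)\le(1+C\varepsilon)\,\rho\,J^*,
$$

where $\rho=\alpha$ if the dataset sizes are equal or $c_2=0$, and $\rho=4$ otherwise. The deterministic version always achieves this bound and runs in polynomial time for fixed $\varepsilon$. The randomized version achieves it with probability at least $1-e^{-N\varepsilon^2}$.

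The proof is in Appendix D. We make two observations.

**1) The guarantee does not depend on the size of the network.** Neither the ratio nor the required number $N$ of Gaussian draws depends on $m$, $k$, $n$ or the channels. No fading model is assumed.

**2) The devices are selected after rounding.** The method of [1] fixes a set and then seeks a beamformer that serves all its members. Algorithm 1 draws the beamformer first. The set it returns may hold less data than the optimal set, or far more.

## IV. Theoretical Hardness Analysis

We now show that the loss in (4) is unavoidable. From any profile, we build channels for which it is NP-hard to tell whether the product $qg$ can reach $V$ or is at most about $M$.

### A. Preliminaries

We use two known results.

**Lemma 5** ([18]). There is an absolute constant $C_0$ with the following property. Let $\mathbf Y_1,\dots,\mathbf Y_R$ be independent centered vectors in $\mathbb R^2$ whose sum has identity covariance, and let $\mathbf G$ be standard Gaussian. Then, for every convex set $A$,

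$$
\Bigl|\mathbb P\Bigl(\sum_r\mathbf Y_r\in A\Bigr)-\mathbb P(\mathbf G\in A)\Bigr|\le C_0\sum_r\mathbb E\|\mathbf Y_r\|^3.
$$

**Lemma 6** (variant of [13, Sec. 3], following [14]). For every $\eta\in(0,1)$ there is an integer $R$ for which the following task is NP-hard. The input is a finite set $\mathcal V$, with $|\mathcal V|$ a perfect square, and a subspace $\mathcal H\subseteq(\mathbb C^R)^{\mathcal V}$ given by integer equations. One must distinguish between two cases.

- **YES:** Some $\mathbf x\in\mathcal H$ has every block $\mathbf x_v$ equal to a standard basis vector.
- **NO:** Every $\mathbf x\in\mathcal H$ with $\mathbb E_v\|\mathbf x_v\|^2\le1$ satisfies $\mathbb P_v(\|\mathbf x_v\|_\infty>\eta)\le\eta$, where $v$ is uniform on $\mathcal V$.

This form is implicit in [13], and Appendix E recalls its derivation.

### B. Hardness Analysis

Fix a rational profile $(\omega_j,p_j)$ with $\sum_j\omega_j=1$, and a rational $\xi\in(0,1)$. Given an instance of Lemma 6, set $k=R|\mathcal V|$ and let $\boldsymbol\Pi$ be the orthogonal projector onto $\mathcal H$. Define a random channel as follows.

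1) Draw $v$ uniformly from $\mathcal V$. Independently, draw a class $j$ with probability $\omega_j$.

2) Draw $\mathbf Z\in\mathbb C^R$ with independent entries. Each entry is zero with probability $1-p_j$ and is otherwise a uniform fourth root of unity.

3) Let $\mathbf y$ equal $\mathbf Z$ in block $v$ and zero elsewhere. Set $\mathbf h=\sqrt{|\mathcal V|}\,\boldsymbol\Pi\mathbf y$. If $\mathbf h=\mathbf 0$, replace it by $(\xi/2,0,\dots,0)$.

The probabilities of the pairs $(j,\mathbf Z)$ have a common denominator $N_0$ that does not depend on $|\mathcal V|$. We can therefore construct, in polynomial time, $m=N_0|\mathcal V|$ devices with equal dataset sizes whose channels have exactly this distribution.

For a unit vector $\mathbf a$, let $q_{\mathbf a}(t)$ be the fraction of devices with $|\mathbf a^{\mathsf H}\mathbf h_i|\ge t$. Set $Q(\infty)=0$.

**Lemma 7.** Let $\eta$ be small enough in terms of $\xi$ and the profile. In the YES case, some unit vector $\mathbf a$ has $q_{\mathbf a}(1)\ge V$. In the NO case, for every unit vector $\mathbf a$ there are numbers $\sigma_v\ge0$ with $\mathbb E_v\sigma_v^2\le1$ such that

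$$
q_{\mathbf a}(t)\le\min\bigl\{t^{-2},\ \mathbb E_vQ(t^2/\sigma_v^2)+\xi^2\bigr\}\qquad\text{for all }t\ge\xi. \tag{6}
$$

**Theorem 2.** For every fixed $\rho<\alpha$, it is NP-hard to approximate $J^*$ within a factor $\rho$. This holds for equal dataset sizes, both with $c_2=0$ and with $c_2>0$.

Lemma 7 and Theorem 2 are proved in Appendix F. We again make two observations.

**1) Polynomial-time design costs about 9 dB in the worst case.** The signal-to-noise ratio after aggregation is proportional to $(qg)^2$. By Theorems 1 and 2, its approximation threshold is $\alpha^2\in[\pi^3/4,\,8]$, which lies between $8.89$ and $9.04$ dB.

**2) The reduction needs several sparsity levels.** A profile with a single class has $V/M=\sqrt{2ep}<2.34$. In particular, the dense test vectors of [13], [16], which correspond to $p=1$, do not reach the threshold. The lower bound in Lemma 1 uses the densities $1,\,1/9,\,1/25,\dots$.

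### C. The Role of Coherent Combining

For fixed $s\in(0,1)$, consider

$$
\mathscr P_s:\quad\max_{\mathcal S,\mathbf a}\ q(\mathcal S)\,g(\mathcal S,\mathbf a)^{2s}.
$$

Its value is the $2s$-th power of the operator quasi-norm of $\mathbf a\mapsto(\mathbf h_i^{\mathsf H}\mathbf a)_i$ from $\ell_2$ to weak $L^{2s}(\omega)$. Equivalently, $\mathscr P_s$ maximizes a signal-to-noise ratio of the form $q^{1/s}g^2$. Coherent combining is the case $s=1/2$.

Let $M_s=\max_{\lambda>0}\lambda^sQ(\lambda)$, and let $\alpha_s$ be the supremum of $V/M_s$ over all profiles.

**Theorem 3.** Problem $\mathscr P_s$ can be approximated in deterministic polynomial time within every factor above $\alpha_s$, and every factor below $\alpha_s$ is NP-hard. Moreover,

$$
\frac{\zeta(2-s)}{\Gamma(s)}\le\alpha_s\le\frac{s^{-s}}{1-s},
$$

where $\zeta$ and $\Gamma$ are the zeta and gamma functions. In particular, $(1-s)\alpha_s\to1$ as $s\to1$.

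The proof is in Appendix G. Thus the constant factor comes from the superlinear growth of the signal-to-noise ratio in the selected share, and the threshold diverges as this growth approaches linearity.

## V. Conclusion

We showed that the joint selection and beamforming problem of over-the-air second-order FL has a constant-factor approximation. For equal dataset sizes, the constant $\alpha$ in (4) is optimal unless $\mathrm P=\mathrm{NP}$.

We have not found a closed form for $\alpha$. For unequal sizes with $c_2>0$, we locate the threshold only in $[\alpha,4]$. The hardness result lets the number of antennas grow, so it does not apply to a fixed array size. Finally, all guarantees are worst-case statements about the objective (1), and we report no simulations.

## Appendix A: Proof of Lemma 1

We have $V=\int_0^\infty Q(\lambda)\,d\lambda$ and $Q(\lambda)\le M/\sqrt\lambda$. Since $p_j\le1$,

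$$
\int_{1/2}^\infty Q(\lambda)\,d\lambda=\sum_j\omega_jp_je^{-1/(2p_j)}\le Q(1/2).
$$

Hence

$$
V\le\int_0^{1/2}\frac M{\sqrt\lambda}\,d\lambda+\sqrt2M=2\sqrt2M. \tag{7}
$$

Each function $\sqrt\lambda\,e^{-\lambda/p_j}$ is strictly decreasing for $\lambda>1/2$. A maximizer therefore satisfies $\lambda\le1/2$, and (7) gives $Q(\lambda)=M/\sqrt\lambda\ge\sqrt2M\ge V/2$.

For the lower bound, take $\omega_j=1$ and $p_j=(2j-1)^{-2}$ for $j=1,\dots,\ell$. By Poisson summation,

$$
Q(\lambda)\le\sum_{j\ge1}e^{-\lambda(2j-1)^2}
=\frac14\sqrt{\frac\pi\lambda}\Bigl(1+2\sum_{r\ge1}(-1)^re^{-\pi^2r^2/(4\lambda)}\Bigr)
\le\frac14\sqrt{\frac\pi\lambda}.
$$

The last step holds because the series alternates, has decreasing terms, and starts with a negative term. Thus $M\le\sqrt\pi/4$, while $V\to\pi^2/8$ as $\ell\to\infty$. This gives $\alpha\ge\pi^{3/2}/2$. ∎

## Appendix B: Proof of Lemma 2

Let $K\ge4$ be a perfect square. Take $kK$ uniform fourth roots of unity $b_{l,r}$ that are $K$-wise independent. To construct them, evaluate a uniform polynomial of degree less than $K$ at $kK$ distinct points of a binary field with at most $2kK$ elements, and keep two bits of each value. The sample space has at most $(2kK)^K$ points.

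Set $w_l=K^{-1/2}\sum_{r=1}^Kb_{l,r}$. Then $\mathbb E\,\mathbf w\mathbf w^{\mathsf H}=\mathbf I$, so $\mathbb E\|\mathbf F\mathbf w\|^2\le1$.

Condition (5) is trivial if $\mathbf F^{\mathsf H}\mathbf h=\mathbf 0$. Otherwise, put $W=\mathbf h^{\mathsf H}\mathbf F\mathbf w/\|\mathbf F^{\mathsf H}\mathbf h\|$. This is a linear combination of the $b_{l,r}$ whose coefficient vector has Euclidean norm $1$ and maximum norm at most $K^{-1/2}$.

Consider any sequence of such variables with $K\to\infty$, where $k$, $\mathbf F$ and $\mathbf h$ may vary. For $2j\le K$, the moment $\mathbb E|W|^{2j}$ is the same as under full independence. The fully independent sums converge in law to $\mathcal{CN}(0,1)$ by Lemma 5, and their moments are bounded by Khintchine's inequality. Hence $\mathbb E|W|^{2j}\to j!$ for every $j$.

The exponential law is determined by its moments and has a continuous distribution function. Therefore

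$$
\sup_{u>0}\bigl|\mathbb P(|W|^2\ge u)-e^{-u}\bigr|\to0.
$$

Since the sequence was arbitrary, some $K$ depending only on $\varepsilon$ makes (5) hold for all $k$, $\mathbf F$ and $\mathbf h$. ∎

## Appendix C: Proof of Lemmas 3 and 4

*Proof of Lemma 3.* Write $q=q(\mathcal S(\mathbf z))$ and $\kappa=\kappa(\mathcal T)$. Increasing $\bar q$ only strengthens the claim, so assume $\bar q=\mathbb Eq$. Define

$$
Y=\frac{c_1\|\mathbf z\|}y+c_2\,q\sqrt{1+24\kappa(1-q)^2}.
$$

If $q>0$, then $g(\mathcal S(\mathbf z),\mathbf z)\ge y/\|\mathbf z\|$ and $\kappa(\mathcal S(\mathbf z))\le\kappa$. Hence $qJ(\mathcal S(\mathbf z),\mathbf z)\le Y$.

By the Cauchy–Schwarz inequality and the bound $q(1-q)^2\le\min\{q,(1-q)/4\}$,

$$
\mathbb EY\le\frac{c_1}y+c_2\sqrt{\bar q}\sqrt{\bar q+24\kappa\,\mathbb E[q(1-q)^2]}\le B\bar q.
$$

Let $\mathcal E$ be the event in the lemma. Outside $\mathcal E$ we have $Y\ge(1+\varepsilon)Bq$, including when $q=0$. Thus $\mathbb E[q\mathbf 1_{\mathcal E^c}]\le\bar q/(1+\varepsilon)$, and

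$$
q(\mathcal T)\,\mathbb P(\mathcal E)\ge\mathbb E[q\mathbf 1_{\mathcal E}]\ge\frac{\varepsilon\bar q}{1+\varepsilon}.\qquad\blacksquare
$$

*Proof of Lemma 4.* By (2) and (5), every $i\in\mathcal U$ with $p_i>0$ satisfies

$$
\mathbb P\bigl(|\mathbf z^{\mathsf H}\mathbf h_i|\ge\tau\sqrt\lambda\bigr)\ge e^{-\lambda/p_i}-\varepsilon^2\qquad\text{for all }\lambda>0. \tag{8}
$$

(a) Take the profile formed by these devices, and let $\lambda$ attain $M$. Maximality gives

$$
Q(\lambda/u)\le\sqrt u\,Q(\lambda)\le u\,Q(\lambda)\qquad\text{for }u\ge1. \tag{9}
$$

Put $\Lambda=2\ln(6/\varepsilon)$ and $\mathcal T=\{i\in\mathcal U:p_i\ge\lambda/\Lambda\}$. Since $e\Lambda\le1/(2\varepsilon)$ for $\varepsilon\le0.01$,

$$
q(\mathcal T)\le e\,Q(\lambda/\Lambda)\le e\Lambda\,Q(\lambda)\le\frac{Q(\lambda)}{2\varepsilon}.
$$

The devices outside $\mathcal T$ contribute at most $e^{-\Lambda/2}Q(\lambda/2)\le\varepsilon Q(\lambda)/3$ to $Q(\lambda)$. With $y=\tau\sqrt\lambda$, inequality (8) therefore gives

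$$
\mathbb E\,q(\mathcal S(\mathbf z))\ge\Bigl(1-\frac\varepsilon3\Bigr)Q(\lambda)-\varepsilon^2q(\mathcal T)\ge(1-\varepsilon)Q(\lambda)=:\bar q. \tag{10}
$$

By (4), $y\bar q=(1-\varepsilon)\tau M\ge(1-\varepsilon)\tau V/\alpha$. By Lemma 1, $\bar q\ge(1-\varepsilon)V/2$. Also $\kappa(\mathcal T)\le\kappa(\mathcal U)$. Lemma 3 now gives the stated bound with probability at least $2\varepsilon^2(1-\varepsilon)/(1+\varepsilon)\ge\varepsilon^2$.

(b) We claim that

$$
e^{-1/(7p)}\ge0.91p-0.045\qquad\text{for }0<p\le1.
$$

The right side is negative for $p\le0.049$. On $[0.049,1]$, the function $e^{-1/(7p)}/p$ first increases and then decreases, and it exceeds $0.865$ at both endpoints. Since $0.865p\ge0.91p-0.045$ for $p\le1$, the claim follows.

Take $\mathcal T=\mathcal U$ and $y=\tau/\sqrt7$. By (8), device $i$ is selected with probability at least $0.91p_i-0.045-\varepsilon^2$. This also holds trivially when $p_i=0$. Hence $\mathbb E\,q(\mathcal S(\mathbf z))\ge\bar q\ge0.4$. Lemma 3 applies, with probability at least $0.4\varepsilon/(1+\varepsilon)\ge\varepsilon^2$. ∎

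## Appendix D: Proof of Theorem 1

Let $(\mathcal S^*,\mathbf a^*)$ be optimal, with $\|\mathbf a^*\|=1$. Write $q^*$, $g^*$ and $\kappa^*$ for its parameters, and put $\delta=1-q^*$.

We first locate $g^*$ on the grid. A uniformly random unit vector $\mathbf a$ satisfies

$$
\mathbb P\bigl(|\mathbf a^{\mathsf H}\mathbf h_i|^2<u\|\mathbf h_i\|^2\bigr)\le(k-1)u\qquad\text{for }0<u\le1.
$$

A union bound with $u=1/(mk)$ gives a beamformer whose gains are all at least $h_{\min}/\sqrt{mk}$. Since $\mathbf a^*$ maximizes $g(\mathcal S^*,\cdot)$, we have $h_{\min}/\sqrt{mk}\le g^*\le h_{\max}$. Thus the grid contains a value $\tau$ with $\tau\le g^*\le(1+\varepsilon)\tau$. Fix this $\tau$.

The matrix $\mathbf a^*\mathbf a^{*\mathsf H}$ is feasible in (2), and every nonempty set has share at least $1/n$. Hence, for every pool $\mathcal U$, the computed solution has value

$$
V\ge(1-\varepsilon)\,q(\mathcal S^*\cap\mathcal U). \tag{11}
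$$

Let $\mathcal U^*$ be the smallest pool containing $\mathcal S^*$, so that $\kappa(\mathcal U^*)=\kappa^*$. Apply Lemma 4(a) to $\mathcal U^*$. Since $12/q^*\le2(12/q^*-6)$, the factors $1-\varepsilon$ change its bound by a factor $1+O(\varepsilon)$, with an absolute implied constant. We obtain

$$
J\le(1+O(\varepsilon))\Biggl[\frac{\alpha c_1}{q^*g^*}
+c_2\sqrt{1+\kappa^*\min\Bigl\{24,\ 6+\frac{12\delta}{1-\delta}\Bigr\}}\Biggr]. \tag{12}
$$

This proves the bound when $c_2=0$.

**Equal sizes.** Here $\kappa^*=1$. If $\delta\le1/3$, the radicand in (12) is at most

$$
7+18\delta\le7.5+162\delta^2\le7.5(1+24\delta^2).
$$

If $\delta\ge1/3$, it is at most $25\le7.5(1+24\delta^2)$. Since $7.5<\pi^3/4\le\alpha^2$, the bracket in (12) is at most $\alpha J^*$.

**Arbitrary sizes.** We distinguish three cases. In the last two we use Lemma 4(b), with a lower bound on $\bar q$ that stays away from $0$ and $1$. The terms involving $\varepsilon$ then contribute a factor $1+O(\varepsilon)$, so we omit them.

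*Case 1: $\delta\ge0.15$.* The minimum in (12) is at most $384\delta^2$. For $\delta\ge1/4$, this follows from $24\le384\delta^2$. For $0.15\le\delta\le1/4$, it follows from

$$
6+\frac{12\delta}{1-\delta}\le6+16\delta\le384\delta^2.
$$

The radicand is therefore at most $16(1+24\kappa^*\delta^2)$. Since $\alpha<4$, the bracket is at most $4J^*$.

*Case 2: $\delta<0.15$ and $\kappa^*\le6$.* Apply Lemma 4(b) to $\mathcal U^*$. By (11), $\bar q\ge0.728$. The noise term is at most $\sqrt7/0.728<4$ times that of the optimum. The radicand is at most $36/0.728-35<16$, so the selection term is at most $4c_2$.

*Case 3: $\delta<0.15$ and $\kappa^*>6$.* Take the pool $\mathcal U=\{i:\omega_i\ge1/(6m)\}$. Then $\kappa(\mathcal U)\le6$, and the excluded devices have total share at most $1/6$. By (11), $V\ge5/6-\delta$. Lemma 4(b) applies with

$$
\bar q\ge0.713-0.91\delta\ge0.576.
$$

The ratio of the noise terms is at most $\sqrt7(1-\delta)/(0.713-0.91\delta)$. This expression increases with $\delta$ and is less than $3.91$ at $\delta=0.15$.

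For the selection term, use the identity

$$
\frac1{u-v}=\frac1u+\frac v{u^2}+\frac{v^2}{u^2(u-v)}
$$

with $u=0.713$ and $v=0.91\delta$. The radicand is at most

$$
\frac{36}{0.713-0.91\delta}-35\le15.5+65\delta+102\delta^2\le16+2215\delta^2\le16(1+24\kappa^*\delta^2).
$$

The middle step uses $65\delta\le0.5+2113\delta^2$, and the last uses $\kappa^*>6$. Both terms are therefore within a factor $4$ of those of the optimum.

In every case, one pair $(\mathcal U,\tau)$ produces a suitable candidate with probability at least $\varepsilon^2$. The deterministic list therefore contains such a candidate, and $N$ Gaussian draws all fail with probability at most $e^{-N\varepsilon^2}$. Step 3 finds a set at least as good as the one supplied by Lemma 4. Comparing values of $J$ to relative precision $\varepsilon$ changes only $C$. ∎

## Appendix E: Proof of Lemma 6

We follow [13, Sec. 3]. A Smooth Label Cover instance consists of a regular graph on $\mathcal V$ and a map $\phi_{ev}:\{1,\dots,R\}\to\{1,\dots,R'\}$ for each endpoint $v$ of each edge $e$. A labeling satisfies an edge if the labels of its endpoints have the same image.

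By [13, Thm. 2.1], for all $\beta,\gamma>0$ there are integers $R$ and $R'$, and an integer $b$ depending only on $\beta$, with the following property. It is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a fraction $\beta$ of the edges. This holds for instances in which:

- every fiber of every map $\phi_{ev}$ has at most $b$ elements;
- any two distinct labels of a vertex have the same image on at most a fraction $\gamma$ of its edges;
- for fixed $\theta>0$, every vertex set of density at least $\theta$ spans at least a fraction $\theta^2/2$ of the edges.

Choose $\beta=\eta^8/1024$, then $\ell=32b^2/\eta^3$, and then $\gamma=\eta^2/(16\ell^2)$. Define $\mathcal H$ by the equations

$$
\sum_{r\in\phi_{eu}^{-1}(c)}x_u(r)=\sum_{r\in\phi_{ev}^{-1}(c)}x_v(r)
\qquad\text{for all edges }e=(u,v)\text{ and all }c. \tag{13}
$$

A satisfying labeling gives the YES case.

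Conversely, suppose that some $\mathbf x$ violates the NO condition. By Markov's inequality, the set

$$
\mathcal V_0=\{v:\|\mathbf x_v\|_\infty>\eta,\ \|\mathbf x_v\|^2\le2/\eta\}
$$

has density at least $\eta/2$. For $v\in\mathcal V_0$, let $A_v$ and $B_v$ be the sets of coordinates of $\mathbf x_v$ with modulus at least $\eta/2$ and $\eta/(4b)$, respectively. Then $|A_v|\le8/\eta^3$ and $|B_v|\le\ell$.

At least a fraction $\eta^2/8-\gamma\ell^2=\eta^2/16$ of the edges $e=(u,v)$ lie inside $\mathcal V_0$ and have $\phi_{eu}$ injective on $B_u$ and $\phi_{ev}$ injective on $B_v$. On such an edge, the fiber containing a largest coordinate of $\mathbf x_u$ has a sum of modulus at least $3\eta/4$. By (13), so does the corresponding fiber at $v$. That fiber contains at most one element of $B_v$, and its other elements contribute at most $\eta/4$. It therefore meets $A_v$.

Now label each $v\in\mathcal V_0$ by an independent uniform element of $A_v$. The expected fraction of satisfied edges is at least $(\eta^2/16)(\eta^3/8)^2=\beta$. Hence instances of value less than $\beta$ give the NO case.

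Finally, repeat each block $|\mathcal V|$ times and constrain its copies to be equal. This preserves both cases and makes the number of blocks a perfect square. ∎

## Appendix F: Proof of Lemma 7 and Theorem 2

*Proof of Lemma 7.* The replaced channels have norm $\xi/2$, so the replacement does not affect $q_{\mathbf a}(t)$ for $t\ge\xi$. For a unit vector $\mathbf a$, put $\mathbf x=\sqrt{|\mathcal V|}\,\boldsymbol\Pi\mathbf a\in\mathcal H$ and $\sigma_v=\|\mathbf x_v\|$. Then $\mathbb E_v\sigma_v^2\le1$, and

$$
q_{\mathbf a}(t)=\mathbb P\bigl(|\mathbf x_v^{\mathsf H}\mathbf Z|\ge t\bigr)\qquad\text{for }t\ge\xi.
$$

In the YES case, take $\mathbf a=\mathbf x/\sqrt{|\mathcal V|}$ for the promised $\mathbf x$. Then $\mathbf x_v^{\mathsf H}\mathbf Z$ is a single entry of $\mathbf Z$. It has modulus $1$ with probability $\sum_j\omega_jp_j=V$.

In the NO case, first note that $\mathbb E\bigl[|\mathbf x_v^{\mathsf H}\mathbf Z|^2\mid v,j\bigr]=p_j\sigma_v^2$. Markov's inequality gives $q_{\mathbf a}(t)\le t^{-2}$. For the other bound in (6), choose

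$$
\eta\le\min\Bigl\{\frac{\xi^2}2,\ \frac{\xi^4\sqrt{\min_jp_j}}{12C_0}\Bigr\}.
$$

The blocks with $\|\mathbf x_v\|_\infty>\eta$ contribute at most $\xi^2/2$ to $q_{\mathbf a}(t)$. For a block with $\sigma_v<\xi^2/2$, the conditional probability is at most $\sigma_v^2/t^2\le\xi^2/4$.

For any other block, condition also on $j$, and identify $\mathbb C$ with $\mathbb R^2$. Put

$$
\mathbf Y_r=\frac{\sqrt2\,\overline{x_v(r)}\,Z_r}{\sqrt{p_j}\,\sigma_v}.
$$

Since $\mathbb EZ_r=\mathbb EZ_r^2=0$, these vectors are centered and their sum has identity covariance. Moreover,

$$
\sum_r\mathbb E\|\mathbf Y_r\|^3\le\frac{2^{3/2}\eta}{\sqrt{p_j}\,\sigma_v}\le\frac{6\eta}{\sqrt{p_j}\,\xi^2}\le\frac{\xi^2}{2C_0}.
$$

Lemma 5, applied to an open disc, gives

$$
\mathbb P\bigl(|\mathbf x_v^{\mathsf H}\mathbf Z|\ge t\mid v,j\bigr)\le e^{-t^2/(p_j\sigma_v^2)}+\xi^2/2.
$$

Averaging over $j$ and $v$ proves (6). ∎

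*Proof of Theorem 2.* The ratio $V/M$ is continuous in the entries of the profile, and it is unchanged when all weights are scaled. We may therefore fix a rational profile with total weight $1$ and $V/M>\rho$. Use the construction of Section IV-B with $c_1=1$ and $c_2\in\{0,\xi\}$.

In the YES case, Lemma 7 gives $J^*\le1/V+5\xi$.

In the NO case, we claim that $t\,q_{\mathbf a}(t)\le M+\xi$ for every unit vector $\mathbf a$ and every $t>0$. For $t\le\xi$ this is immediate. For $t\ge1/\xi$ it follows from the first bound in (6). For the remaining $t$, the definition of $M$ gives $tQ(t^2/\sigma_v^2)\le\sigma_vM$, and so

$$
t\,q_{\mathbf a}(t)\le M\,\mathbb E_v\sigma_v+t\xi^2\le M+\xi.
$$

Every set satisfies $q(\mathcal S)\le q_{\mathbf a}(g(\mathcal S,\mathbf a))$. Hence $J^*\ge1/(M+\xi)$.

The ratio of the two bounds tends to $V/M$ as $\xi\to0$. For a small fixed $\xi$ it exceeds $\rho$, so a $\rho$-approximation distinguishes the two cases of Lemma 6. ∎

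## Appendix G: Proof of Theorem 3

*Algorithm.* Run the deterministic version of Algorithm 1 with the objective of $\mathscr P_s$, and let $\Phi$ be the best value found. Take the pool of all devices, and choose $\tau$ as in Appendix D for an optimal solution of $\mathscr P_s$. Then $V\ge(1-\varepsilon)q^*$ and $\tau\ge g^*/(1+\varepsilon)$.

Let $\lambda$ attain $M_s$. Then $Q(\lambda/u)\le u^sQ(\lambda)\le uQ(\lambda)$ for $u\ge1$. This is the only part of (9) used to derive (10), so (10) still holds.

For every $\mathbf z$ in the list, with $y=\tau\sqrt\lambda$, we have $q(\mathcal S(\mathbf z))\,y^{2s}\le\Phi\|\mathbf z\|^{2s}$. Take expectations and use $\mathbb E\|\mathbf z\|^{2s}\le1$. This gives

$$
\Phi\ge(1-\varepsilon)\tau^{2s}M_s\ge(1-O(\varepsilon))\,\frac{q^*(g^*)^{2s}}{\alpha_s}.
$$

*Hardness.* Apply Lemma 7 to a rational profile of total weight $1$ whose ratio $V/M_s$ is close to $\alpha_s$. The YES value is at least $V$. In the NO case, use $t^{2s}Q(t^2/\sigma_v^2)\le\sigma_v^{2s}M_s$ and $\mathbb E_v\sigma_v^{2s}\le1$. The same three ranges of $t$ as in Appendix F then give

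$$
t^{2s}q_{\mathbf a}(t)\le M_s+\max\{\xi^{2s},\xi^{2-2s}\}.
$$

Choosing $\xi$ small proves hardness for every factor below $\alpha_s$.

*Bounds on $\alpha_s$.* Splitting the integral in Appendix A at $\lambda=s$ gives

$$
V\le M_s\Bigl(\frac{s^{1-s}}{1-s}+s^{-s}\Bigr)=\frac{s^{-s}}{1-s}\,M_s.
$$

For the lower bound, take $p_j=1/j$ and $\omega_j=j^{s-1}$ for $j=1,\dots,\ell$. Then

$$
Q(\lambda)\le\int_0^\infty x^{s-1}e^{-\lambda x}\,dx=\Gamma(s)\lambda^{-s}.
$$

Thus $M_s\le\Gamma(s)$, while $V\to\zeta(2-s)$ as $\ell\to\infty$. Both bounds on $\alpha_s$ are asymptotic to $1/(1-s)$ as $s\to1$. ∎

## References

[1] P. Yang, Y. Jiang, T. Wang, Y. Zhou, Y. Shi, and C. N. Jones, "Over-the-air federated learning via second-order optimization," arXiv:2203.15488, 2022.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

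[3] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] K. Yang, T. Jiang, Y. Shi, and Z. Ding, "Federated learning via over-the-air computation," *IEEE Trans. Wireless Commun.*, vol. 19, 2020.

[5] H. Liu, X. Yuan, and Y.-J. A. Zhang, "Reconfigurable intelligent surface enabled federated learning: A unified communication-learning design approach," *IEEE Trans. Wireless Commun.*, vol. 20, 2021.

[6] F. Moradi Kalarde, M. Dong, B. Liang, Y. A. Eldemerdash Ahmed, and H. T. Cheng, "Beamforming and device selection design in federated learning with over-the-air aggregation," arXiv:2302.14336, 2023.

[7] S. M. Azimi-Abarghouyi and C. G. Brinton, "AirPASS: Over-the-air federated learning via pinching antenna systems," arXiv:2607.06768, 2026.

[8] A. Ghosh, R. K. Maity, and A. Mazumdar, "Distributed Newton can communicate less and resist Byzantine workers," in *Proc. NeurIPS*, 2020.

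[9] N. D. Sidiropoulos, T. N. Davidson, and Z.-Q. Luo, "Transmit beamforming for physical-layer multicasting," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[10] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," *SIAM J. Optim.*, vol. 18, 2007.

[11] Z. Xu, M. Hong, and Z.-Q. Luo, "Semidefinite approximation for mixed binary quadratically constrained quadratic programs," *SIAM J. Optim.*, vol. 24, 2014.

[12] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, 1998.

[13] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," in *Proc. FOCS*, 2015. Numbering follows arXiv:1412.4413.

[14] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," in *Proc. SODA*, 2012.

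[15] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, and M. Tulsiani, "Inapproximability of matrix $p\to q$ norms," *SIAM J. Comput.*, vol. 52, 2023.

[16] F. Ebrahimnejad, A. Nagda, and S. Oveis Gharan, "On approximability of the permanent of PSD matrices," arXiv:2404.10959, 2024.

[17] L. Chen, X. Qin, and G. Wei, "A uniform-forcing transceiver design for over-the-air function computation," *IEEE Wireless Commun. Lett.*, vol. 7, 2018.

[18] V. Bentkus, "A Lyapunov-type bound in $\mathbb R^d$," *Theory Probab. Appl.*, vol. 49, 2005.

[19] I. Diakonikolas, D. M. Kane, and J. Nelson, "Bounded independence fools degree-2 threshold functions," in *Proc. FOCS*, 2010.
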